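\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\rea{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cals{\mathcal{S}}
\def\call{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Avoiding Overparameterization: Order versus Convergence Time for Nonlinearly Parameterized Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression $y=\Omega\cals(\theta)$, with $\cals:\rea^q\to\rea^p$, becomes linear if the $p$ entries of $\cals(\theta)$ are treated as unknowns. This overparameterization is commonly blamed for slow convergence. We bound from both sides, for an arbitrary mapping $\cals$, the best worst-case convergence time of a robust on-line estimator with $N$ states. Both bounds are given by the number of subspaces, of dimension proportional to $N$, needed to approximate the range of $\cals$. The lower bound holds under persistent excitation and for \emph{every} deterministic estimator, continuous or digital, time-varying or not. For bilinear and multilinear parameterizations, even monotone ones, it follows that every estimator with fewer than a fixed fraction of $p$ states needs a time \emph{exponential} in $q$, while the overparameterized gradient estimator needs polynomial time. The same gap appears in the transients of adaptive controllers. The proof uses Gromov's waist inequality to make almost all parameters produce one and the same trajectory of the estimator.
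\end{abstract}

\section{Introduction and Literature Review}\label{sec1}

Estimation of the parameters of a nonlinearly parameterized regression equation (NPRE) has been approached through convexity \cite{ANN}, monotonicity \cite{LIU,ARA} and explorative search \cite{TYU}. For a \emph{factorizable} NPRE
$$
y=\Omega\cals(\theta),\qquad \cals:\rea^q\to\rea^p,\quad p>q,
$$
one can also overparameterize, that is, estimate the vector $\cals(\theta)$ by linear methods.

Ortega, Gromov, Nu\~no, Pyrkin and Romero \cite{ORT} list the drawbacks of this option, starting with slower convergence. For mappings $\cals$ with a monotone part they propose an estimator, based on dynamic regressor extension and mixing (DREM), that updates only $q$ parameter estimates. They leave open when avoiding overparameterization is really advantageous \cite[Section 7, R3]{ORT}.

The natural measure of size for this question is the number of \emph{states}. The estimator of \cite{ORT} propagates a $p\times p$ matrix, as does its successor \cite{LSD}, so both are larger than the overparameterized gradient estimator. Search-based schemes such as \cite{TYU} are small, but they sweep the parameter set. We ask whether any estimator can be both small and fast, and obtain the following answers.

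\begin{enumerate}[{\bf C1}]
\item A robust estimator with $N$ states needs at least as many samples, up to one excitation window, as there are subspaces of dimension $O(N)$ needed to approximate the range of $\cals$.
\item A gradient estimator that tries such subspaces one after another attains this bound, up to changes of constants and a polynomial factor in time.
\item For multilinear parameterizations the optimal time is exponential in $q$ throughout the range $q+3\le N\le cp$, and polynomial for $N\ge 2p+q+1$. In that range no design is qualitatively better than exhaustive search, and monotonicity does not help.
\item Adaptive controllers of low order have exponentially long transients, whether or not they identify $\theta$.
\end{enumerate}

The closest earlier results come from learning with bounded memory. Raz \cite{RAZ}, and Garg, Raz and Tal \cite{GRT}, proved that a learner with too few bits needs exponentially many samples for discrete problems, such as polynomial equations modulo two. For real linear regression there are space bounds \cite{DKS}, and bounds on the dependence of the sample size on the accuracy \cite{SSV,OAI}. Dudeja and Hsu \cite{DUD} showed that overparameterization is needed for the optimal use of resources in asymmetric tensor principal component analysis. Their trade-off is polynomial and does not exclude polynomial-time algorithms with small memory. These works count bits, and hence do not bound the order of a dynamical system. The dimension of a continuous state is bounded in \cite{JEN}, for the exact computation of ridge regression. We know of no earlier exponential bound for arbitrary estimators of a given order, nor of a two-sided bound for arbitrary $\cals$.

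Three ideas are borrowed. The main tool is Gromov's Gaussian waist inequality \cite{GRO,KLA}. Approximation by a library of subspaces is Temlyakov's nonlinear Kolmogorov width \cite{TEM}. Drawing Gaussian inputs orthogonally to the directions that an algorithm is found to watch resembles the attack of Hardt and Woodruff \cite{HW} on linear sketches.

Section \ref{sec2} formulates the problem. Section \ref{sec3} constructs data that an estimator cannot tell apart, and Section \ref{sec4} proves the two bounds. They are applied to multilinear models in Section \ref{sec5} and to adaptive control in Section \ref{sec6}. Section \ref{sec7} states what remains open.

\medskip
\noindent{\bf Notation.} $|\cdot|$ is the Euclidean norm, $|\cdot|_F$ the Frobenius norm, and $t_+:=\max\{t,0\}$. Subspaces are linear. A standard Gaussian vector in a subspace $W$ has zero mean and covariance equal to the orthogonal projector onto $W$. The constants $C_0,C_1,C_2\ge1$ are absolute.

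\section{Order and Settling Time of Estimators for Factorizable Regressions}\label{sec2}

\subsection{Problem formulation}

Consider the discrete-time NPRE
\begin{equation}\label{npre}
y(k)=\omega^\top(k)\cals(\theta)+d(k),\qquad k=0,1,\dots,
\end{equation}
where $y(k)\in\rea$ and $\omega(k)=\Omega^\top(k)\in\rea^p$ are measured and $d(k)$ is a disturbance. The parameter belongs to a known set $\Theta\subset\rea^q$, on which $\cals$ is normalized so that $|\cals(\theta)|\le1$.

\begin{definition}
Fix an integer $K\ge1$ and numbers $\alpha,\nu\in(0,1]$. The data $(\omega,y)$ are \emph{admissible for $\theta$} if \eqref{npre} holds and, for all $j\ge0$,
\begin{equation}\label{adm}
\alpha I_p\le\frac1K\sum_{k=j}^{j+K-1}\omega(k)\omega^\top(k)\le I_p,\qquad
\frac1K\sum_{k=j}^{j+K-1}d^2(k)\le\nu^2 .
\end{equation}
\end{definition}

Thus the regressor is persistently exciting (PE) in all $p$ directions and the disturbance is small in the mean square. Least squares on any single window recovers $\cals(\theta)$ to within $\nu/\sqrt\alpha$.

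\begin{definition}
An \emph{estimator of order $N\ge1$} is a recursion
\begin{equation}\label{est}
z(k+1)=F_k(z(k),\omega(k),y(k)),\qquad \hat\theta(k)=R_k(z(k)),
\end{equation}
with $z(0)$ chosen by the designer, of one of the following two types.
\begin{enumerate}[(i)]
\item \emph{Continuous:} $z(k)\in\rea^N$ and each $F_k$ is continuous in $\omega$.
\item \emph{Digital:} $z(k)$ lies in a set with $2^N$ elements and the $F_k$ are arbitrary.
\end{enumerate}
The maps $R_k$ are arbitrary. The estimator \emph{settles to accuracy $\epsilon$ in time $T$} if $|\hat\theta(k)-\theta|\le\epsilon$ for all $k\ge T$, all $\theta\in\Theta$ and all data admissible for $\theta$.
\end{definition}

\begin{remark}
No stability, boundedness or gradient structure is imposed. The maps may depend on $\cals,K,\alpha,\nu,\epsilon$ and may be arbitrarily expensive to evaluate. Some restriction like (i) or (ii) is needed, since a discontinuous map can store the whole past in one real number.
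\end{remark}

\subsection{Key geometric quantity}

\begin{definition}
The \emph{library size} $\call_\epsilon(r,\eta)$ is the least integer $L\ge0$ for which there are a closed ball $B\subset\rea^q$ of radius $\epsilon$ and $L$ subspaces of $\rea^p$, of dimension at most $r$, such that every $\cals(\theta)$ with $\theta\in\Theta\setminus B$ is within distance $\eta$ of one of the subspaces.
\end{definition}

In words, $\call_\epsilon(r,\eta)$ counts the linear models with $r$ parameters that are needed to imitate the nonlinear one. Overparameterization is the case $r=p$, where one model suffices. The ball $B$ accounts for the initial guess. The next assumption is used only for the upper bound.

\begin{assumption}\label{ass1}
There is $\mu>0$ such that $|\cals(\theta)-\cals(\theta')|\ge\mu|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

By the Cauchy--Schwarz inequality it holds whenever $q$ components of $\cals$ form a strongly $P$-monotone mapping. After a change of coordinates, this is the assumption of \cite{ORT}.

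\section{Generation of Indistinguishable Data}\label{sec3}

In this section we show that, apart from a few subspaces, all parameters can drive the estimator along the same trajectory.

\subsection{Two preliminary lemmas}

The first lemma says that a Gaussian vector can be moved onto one fixed level set of an update law at a cost that depends on $N$, and not on $p$.

\begin{lemma}\label{lem1}
Let $g$ be a standard Gaussian vector in a subspace $W\subset\rea^p$, and let $1\le N\le p$. Let $f$ be a map on $W$ that is either continuous with values in $\rea^N$, or takes at most $2^N$ values. There exist a value $z$ and a Borel map $\xi:W\to W$ such that $\E|\xi(g)|^2\le3N$ and
$$
f(v+\xi(v))=z,\qquad |\xi(v)|\le|v|+4\sqrt p,\qquad\forall v\in W.
$$
\end{lemma}

\begin{proof}
We first find a nonempty level set $Z=f^{-1}(z)$ with $\E\dist^2(g,Z)\le2N$.

Let $f$ be continuous and $\dim W\ge N$. Gromov's theorem \cite{GRO}, \cite[Theorem 1.1]{KLA}, states that some level set satisfies
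$$
\Pr\{\dist(g,Z)\le t\}\ge\Pr\{|g_N|\le t\},\qquad\forall t>0,
$$
where $g_N$ is a standard Gaussian vector in $\rea^N$. Hence $\E\dist^2(g,Z)\le N$. If $\dim W<N$, take the level set through the origin.

If $f$ takes at most $2^N$ values, the closure $\bar Z$ of some level set has probability at least $2^{-N}$. Talagrand's inequality \cite{TAL} bounds the squared quadratic Wasserstein distance to the Gaussian law by twice the relative entropy. Applied to the law conditioned on $\bar Z$, it gives $\E\dist^2(g,Z)\le2N\ln2$.

Now enumerate a countable dense subset of $Z$. Let $v+\xi(v)$ be its first element whose squared distance to $v$ is less than $\dist^2(v,Z)+1$. Then $\E|\xi(g)|^2\le2N+1\le 3N$. Finally, $\dist(0,Z)\le\E|g|+\E\dist(g,Z)\le\sqrt p+\sqrt{2p}$, which yields the pointwise bound.
\end{proof}

The second lemma provides a fixed exciting sequence with light tails in every direction.

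\begin{lemma}\label{lem2}
Let $0<\lambda\le1$, $H:=2\sqrt{\ln(4/\lambda)}$ and $m:=\lceil1000p/\lambda^3\rceil$. There exist $h_1,\dots,h_m\in\rea^{p+1}$ such that, for every unit vector $u$,
\begin{equation}\label{frame}
\frac12\le\frac1m\sum_{i}(h_i^\top u)^2\le2,\qquad
\frac1m\sum_i(|h_i^\top u|-H)_+^2\le\lambda^2,\qquad
\frac1m\sum_i|h_i|^4\le80p^2 .
\end{equation}
\end{lemma}

\begin{proof}
Draw the $h_i$ as independent standard Gaussian vectors. With probability at least $1-2e^{-t^2/2}$, all singular values of the matrix they form are within $\sqrt{p+1}+t$ of $\sqrt m$ \cite{DS}. Taking $t=3$ gives the first property with probability at least $0.9$. So does Markov's inequality for the third one, since $\E|h_i|^4\le8p^2$.

Let $\phi(u)$ be the square root of the second average. For fixed $u$ it is an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector, and $\E\phi^2(u)\le e^{-H^2/2}=(\lambda/4)^2$. Gaussian concentration \cite{LED} gives $\Pr\{\phi(u)>\lambda/2\}\le e^{-m\lambda^2/32}$. The unit sphere has a $\lambda/4$-net with at most $(1+8/\lambda)^{p+1}\le e^{16p/\lambda}$ points, so $\phi\le\lambda/2$ on the net with probability at least $0.9$. Under the first property $\phi$ is $\sqrt2$-Lipschitz in $u$, and therefore $\phi\le\lambda$ on the sphere.
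\end{proof}

\subsection{A common trajectory}

\begin{proposition}\label{pro1}
There is an absolute constant $C_0$ with the following property. Assume
\begin{equation}\label{range}
\nu\le\sqrt\alpha,\qquad K\ge C_0\,p^2/\nu^4 .
\end{equation}
For every estimator of order $N$ and every integer $T\ge0$ there exist states $z^\star(0),\dots,z^\star(T)$, and at most $(T+K)/p$ subspaces of dimension at most
$$
r:=1536\,N/\nu^4,
$$
such that the following holds. If $\theta\in\Theta$ and $\cals(\theta)$ is at distance greater than $56\sqrt\alpha$ from all these subspaces, then some data admissible for $\theta$ produce $z(k)=z^\star(k)$ for $0\le k\le T$.
\end{proposition}

The regressor will be the sum of three terms. The first provides the excitation. The second is a Gaussian vector, conditioned so that the data agree with $\theta$. The third is the correction of Lemma \ref{lem1}, which hides the second from the estimator. The difficulty is to keep this correction small in every direction at once.

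\begin{proof}
If $r\ge p$, or if $56\sqrt\alpha\ge1$, the single subspace $\rea^p$, respectively $\{0\}$, makes the claim vacuous. Otherwise set
$$
\rho:=14\sqrt\alpha<\tfrac14,\qquad\sigma:=\nu/4,\qquad\lambda:=\sigma/\rho\le\tfrac1{56},
$$
so that $r=6N/\sigma^4<p$. Take $H$, $m$ and the $h_i$ from Lemma \ref{lem2}. Put $J:=\lceil C_2p/\rho^4\rceil>r$, with $C_2$ fixed in Step 4.

Divide time into \emph{rounds} of $m$ samples and \emph{blocks} of $J$ rounds. A block has length $K_0:=mJ$. Since $\lambda^3\rho^4\ge\sigma^4$, we can choose $C_0$ so that \eqref{range} gives $K\ge4K_0$. Let $h(k)=\col(a(k),b(k))\in\rea^p\times\rea$ run through $h_1,\dots,h_m$ in each round. We construct sequences $(\omega,y)$, and the estimator is fed with $(\omega/3,y/3)$.

\medskip
\noindent[Step 1: the trajectory and the subspaces] This step does not involve $\theta$. Put $z^\star(0):=z(0)$ and treat the first $\lceil T/K_0\rceil$ blocks in succession. At the start of each block set $A_0:=0\in\rea^{p\times p}$. In its round $j=0,\dots,J-1$, let $U_j$ be the span of the eigenvectors of $A_j$ with eigenvalue greater than $\sigma^4J/2$. At each time $k$ of this round apply Lemma \ref{lem1} on $W=U_j^\perp$, to obtain a state $z^\star(k+1)$ and a map $\xi_k$ such that
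\begin{equation}\label{same}
F_k\Big(z^\star(k),\tfrac13[\rho a(k)+v+\xi_k(v)],\tfrac13\rho b(k)\Big)=z^\star(k+1),\qquad\forall v\in U_j^\perp .
\end{equation}
At the end of the round set
$$
A_{j+1}:=A_j+\Sigma_j,\qquad\Sigma_j:=\frac1m\sum_{k\in\text{round}}\E\,\xi_k(g)\xi_k^\top(g),
$$
where $g$ is a standard Gaussian vector in $U_j^\perp$.

Since $\tr\Sigma_j\le3N$, we have $\tr A_j\le3NJ$, and hence $\dim U_j\le6N/\sigma^4=r$. The total number of rounds, and so of subspaces, is $J\lceil T/K_0\rceil\le(T+K_0)/m\le(T+K)/p$.

We also have
\begin{equation}\label{flat}
A_j\le\sigma^4J\,I_p,\qquad j=0,\dots,J.
\end{equation}
Indeed, $A_j$ and $\Sigma_j$ both leave $U_j$ and $U_j^\perp$ invariant. On $U_j$ the matrix $\Sigma_j$ vanishes. On $U_j^\perp$ the eigenvalues of $A_{j+1}$ are at most $\sigma^4J/2+3N$, which is at most $\sigma^4J$ because $J>r$. Thus \eqref{flat} follows by induction.

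\medskip
\noindent[Step 2: random data for a given parameter] Let $x:=\cals(\theta)$ be at distance greater than $4\rho=56\sqrt\alpha$ from all the subspaces. In round $j$, write the projection of $x$ on $U_j^\perp$ as $sw$, with $|w|=1$ and $4\rho<s\le1$. Define
$$
t(k):=\rho\,[b(k)-a^\top(k)x]=\rho\,h^\top(k)\col(-x,1),
$$
and let $\bar t(k)$ be $t(k)$ saturated at $\pm\sqrt2\rho H$. Draw independent vectors $g(k)$, each a standard Gaussian vector in the current $U_j^\perp$ \emph{conditioned} on the event
\begin{equation}\label{slab}
|g^\top(k)x-\bar t(k)|\le\sigma .
\end{equation}
We can write $g(k)=g'(k)+w\,w^\top g(k)$. The conditioning involves only $w^\top g(k)$. Hence $g'(k)$ is independent of $w^\top g(k)$ and is a standard Gaussian vector in $U_j^\perp\cap w^\perp$. Set
$$
\omega^0(k):=\rho a(k)+g(k),\qquad\xi(k):=\xi_k(g(k)),\qquad\omega(k):=\omega^0(k)+\xi(k),\qquad y(k):=\rho b(k).
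$$
By \eqref{same}, \emph{every} realization drives the estimator along $z^\star$.

Before conditioning, $g^\top x$ is Gaussian with variance $s^2$. The points of the interval in \eqref{slab} have square at most $4\rho^2H^2+2\rho^2$. The event \eqref{slab} therefore has probability at least
\begin{equation}\label{prob}
\frac{2\sigma}{\sqrt{2\pi}}\exp\Big(-\frac{4\rho^2H^2+2\rho^2}{32\rho^2}\Big)
=\frac{e^{-1/16}}{\sqrt{2\pi}}\,\sigma\sqrt\lambda\ \ge\ \sigma^2,
\end{equation}
where we used $\sigma=\lambda\rho\le\sqrt\lambda/4$.

\medskip
\noindent[Step 3: admissibility in the mean] For a scalar random sequence $X$, let $\|X\|^2$ be the average of $\E X^2(k)$ over a round or over a block, as indicated. Bounds that hold on each round also hold on the block. Let $v\in\rea^p$ be a unit vector.

By \eqref{prob}, conditioning multiplies the expectation of a nonnegative function by at most $\sigma^{-2}$. Thus \eqref{flat} gives, on each block,
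\begin{equation}\label{small}
\|\xi^\top v\|^2\le\sigma^{-2}\,v^\top A_Jv/J\le\sigma^2 .
\end{equation}

\emph{Disturbance.} Since $|\col(-x,1)|\le\sqrt2$, \eqref{frame} gives $\|\bar t\|\le2\rho$ and $\|t-\bar t\|\le\sqrt2\rho\lambda=\sqrt2\sigma$ on each round. Hence $d^0:=y-x^\top\omega^0=t-g^\top x$ satisfies $\|d^0\|\le2.5\sigma$ on each round. By \eqref{small}, $d:=y-x^\top\omega$ satisfies
\begin{equation}\label{noise}
\|d\|\le3.5\sigma
\end{equation}
on each block.

\emph{Upper bound on the regressor.} By \eqref{slab}, $|w^\top g(k)|\le(|\bar t(k)|+\sigma)/(4\rho)$. Adding the contributions of $\rho a$, $g'$, $w\,w^\top g$ and $\xi$ we get, on each block,
\begin{equation}\label{upper}
\|\omega^\top v\|\le\sqrt2\rho+1+\frac{2\rho+\sigma}{4\rho}+\sigma\le2 .
\end{equation}

\emph{Excitation.} In a given round put $c:=w^\top v/s$ and $u:=\col(v-cx,c)$. Then $v-cx$ is orthogonal to $w$. Also $1\le|v-cx|+|c|\le\sqrt2|u|$. Using $x^\top\omega^0=\rho b-d^0$ we obtain
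$$
v^\top\omega^0(k)=\rho\,h^\top(k)u-c\,d^0(k)+(v-cx)^\top g'(k).
$$
The last term has zero mean and is independent of the others, so it can only increase the mean square. The vector $u$ is constant during the round and $|c|\le|u|$. Hence \eqref{frame} yields
$$
\|v^\top\omega^0\|\ge\Big(\frac\rho{\sqrt2}-2.5\sigma\Big)|u|\ge0.46\rho
$$
on each round. Together with \eqref{small} this gives, on each block,
\begin{equation}\label{lower}
\|\omega^\top v\|\ge0.46\rho-\sigma\ge0.4\rho .
\end{equation}

\medskip
\noindent[Step 4: choice of a realization] Let $G$ be the average of $\omega(k)\omega^\top(k)$ over a block. By \eqref{upper} and \eqref{lower}, $0.16\rho^2I_p\le\E G\le4I_p$. Lemma \ref{lem1} and the bound $|w^\top g(k)|\le|h(k)|+1$ give
$$
|\omega(k)|\le3|h(k)|+2|g'(k)|+6\sqrt p .
$$
By \eqref{frame}, the block average of $\E|\omega(k)|^4$ is then at most $C_1p^2$. The samples are independent and $K_0\ge pJ$, so
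$$
\E|G-\E G|_F^2\le C_1p^2/K_0\le C_1\rho^4/C_2 .
$$
Fix $C_2$ so that $|G-\E G|_F\le0.06\rho^2$ with probability at least $3/4$. By \eqref{noise} and Markov's inequality, the block average of $d^2$ is at most $25\sigma^2$ with probability at least $1/2$. We can therefore select in every block a realization with
\begin{equation}\label{block}
0.1\rho^2I_p\le G\le5I_p,\qquad\frac1{K_0}\sum_{k\in\text{block}}d^2(k)\le25\sigma^2 .
\end{equation}
In all later blocks take $\omega(k)=a(k)$ and $d(k)=0$. These also satisfy \eqref{block}.

A window of length $K\ge4K_0$ contains at least $K/(2K_0)$ complete blocks and meets at most $3K/(2K_0)$ blocks. On it, the average of $\omega\omega^\top$ lies between $0.05\rho^2I_p$ and $7.5I_p$, and that of $d^2$ is at most $37.5\sigma^2$. Passing to $(\omega/3,y/3)$ divides these numbers by $9$. Since $\rho^2/180\ge\alpha$, $7.5/9\le1$ and $37.5\sigma^2/9\le\nu^2$, the data fed to the estimator satisfy \eqref{adm}.
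\end{proof}

\section{Settling Time Analysis}\label{sec4}

The following is the main result of the paper.

\begin{proposition}\label{pro2}
Consider the NPRE \eqref{npre} and an accuracy $\epsilon>0$.
\begin{enumerate}[{\bf P1}]
\item Assume \eqref{range}. If an estimator of order $N$, continuous or digital, settles to accuracy $\epsilon$ in time $T$, then
$$
T\ \ge\ p\;\call_\epsilon\Big(\frac{1536\,N}{\nu^4},\,56\sqrt\alpha\Big)-K .
$$
\item Let Assumption \ref{ass1} hold, put $\eta:=\mu\epsilon\sqrt\alpha/7$ and assume $\nu\le\eta$. For every integer $r\ge1$ there is a continuous estimator of order $2r+q+1$ that settles to accuracy $\epsilon$ in time
$$
T\ =\ K\lceil\eta^{-2}\rceil\;\call_\epsilon(r,\eta).
$$
\end{enumerate}
\end{proposition}

\begin{proof}
\noindent[Proof of Property {\bf P1}] Apply Proposition \ref{pro1}, and let $B$ be the ball of radius $\epsilon$ centered at $R_T(z^\star(T))$. If $\cals(\theta)$ is farther than $56\sqrt\alpha$ from all the subspaces, this center is the estimate at time $T$ for some data admissible for $\theta$. Hence $\theta\in B$. The subspaces thus form a library, and there are at most $(T+K)/p$ of them.

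\medskip
\noindent[Proof of Property {\bf P2}] Take a ball $B$ and a library that attain $\call_\epsilon(r,\eta)$. By Kirszbraun's extension theorem there is a $\mu^{-1}$-Lipschitz map $\pi:\rea^p\to\rea^q$ with $\pi(\cals(\theta))=\theta$ on $\Theta$. Let $\chi:\rea\to[0,1]$ be continuous, equal to $1$ on $(-\infty,25\eta^2]$ and to $0$ on $[36\eta^2,\infty)$.

Initialize $\hat\theta$ at the center of $B$. Devote $\lceil\eta^{-2}\rceil$ consecutive windows of length $K$ to each subspace in turn, and freeze the state after the last one. Let the columns of $V$ be an orthonormal basis of the current subspace. A coordinate vector $\zeta$ is reset to zero whenever the subspace changes. For a given window, let $\Phi$ and $Y$ stack the rows $\omega^\top(k)/\sqrt K$ and the numbers $y(k)/\sqrt K$, and put $e:=Y-\Phi V\zeta$. The quantities $V^\top\Phi^\top e$ and $|e|^2$ are sums over the window, and are accumulated in $r+1$ states. At the end of the window these states are cleared and we update
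$$
\hat\theta^+=[1-\chi(|e|^2)]\hat\theta+\chi(|e|^2)\,\pi(V\zeta),\qquad\zeta^+=\zeta+V^\top\Phi^\top e .
$$
This is a continuous estimator of order $2r+q+1$.

Write $x=\cals(\theta)$. If $|e|\le6\eta$, then \eqref{adm} gives $\sqrt\alpha|V\zeta-x|\le|e|+\nu\le7\eta$, and so $|\pi(V\zeta)-\theta|\le\epsilon$. By convexity, once $|\hat\theta-\theta|\le\epsilon$ holds it holds forever. It holds initially if $\theta\in B$, and it holds after any window with $|e|\le5\eta$.

If $\theta\notin B$, consider a subspace of the library within $\eta$ of $x$. Put $\tilde\zeta:=\zeta-V^\top x$ and $\delta:=Y-\Phi VV^\top x$. Then $|\delta|\le\eta+\nu\le2\eta$ and $\Phi V\tilde\zeta=\delta-e$. Since $\Phi^\top\Phi\le I_p$,
$$
|\tilde\zeta^+|^2\le|\tilde\zeta|^2+2e^\top(\delta-e)+|e|^2\le|\tilde\zeta|^2-|e|\,(|e|-4\eta).
$$
Each window with $|e|>5\eta$ thus decreases $|\tilde\zeta|^2$ by more than $5\eta^2$. Initially $|\tilde\zeta|\le1$, so this cannot happen in all the $\lceil\eta^{-2}\rceil$ windows.
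\end{proof}

\begin{remark}
The two properties show that the simple scheme of {\bf P2} can replace any other. Suppose \eqref{range} and Assumption \ref{ass1} hold, and some estimator of order $N$ settles in time $T$ at the excitation level $\alpha$. Consider the level $\alpha'=(392/(\mu\epsilon))^2\alpha$, assumed to be at most one. At this level the scheme of {\bf P2} has order at most $3072N/\nu^4+q+1$ and settles in time at most $\lceil\alpha^{-1}\rceil K(T+K)/p$. In this sense, avoiding overparameterization pays off exactly when $\cals(\Theta)$ is close to a moderate number of low-dimensional subspaces.
\end{remark}

\begin{remark}
Property {\bf P1} covers vector outputs, by appending zero rows to $\Omega$. It also covers every forward complete continuous-time estimator $\dot z=f(t,z,\Omega,y)$, with $f$ continuous and locally Lipschitz in $z$. Take a smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi^2=1$. On $[k,k+1]$ feed the estimator with $\psi(t-k)$ times the $k$-th sample. The flow maps then form a continuous estimator \eqref{est} of the same order. The signals are smooth and satisfy \eqref{adm} with integrals over $[j,j+K]$ in place of the sums.
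\end{remark}

\section{Application to Multilinear Parameterizations}\label{sec5}

Products of unknown parameters appear in physically parameterized linear systems \cite{DAS} and in Hammerstein models \cite{BAI}. Fix $\ell\ge2$ and let $n\ge3$. Let $\theta=\col(\theta^1,\dots,\theta^\ell)$, with each $\theta^i$ in the unit ball of $\rea^n$, and define
\begin{equation}\label{multi}
\cals(\theta):=\mu\,\col(\theta,\ \theta^1\otimes\cdots\otimes\theta^\ell),\qquad\mu:=(\ell+1)^{-1/2}.
\end{equation}
Here $q=\ell n$ and $p=q+n^\ell\le2n^\ell$. The first $q$ components of $\cals$ equal $\mu\theta$. Hence Assumption \ref{ass1} holds, and so does the monotonicity assumption of \cite{ORT}, with no change of coordinates.

\begin{lemma}\label{lem3}
For the mapping \eqref{multi} and $0\le\epsilon<1$,
$$
\call_\epsilon(n^\ell/4,\ \mu/2)\ge\tfrac12e^{(n-2)/16}.
$$
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from the product $M$ of $\ell$ unit spheres, and put $\tau(\theta):=\theta^1\otimes\cdots\otimes\theta^\ell$. A ball of radius $\epsilon$ cannot contain both $\theta$ and $-\theta$, so it has probability at most $1/2$.

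Let $U$ be a subspace of dimension at most $n^\ell/4$. Let $\Pi$ be the orthogonal projector onto the image of $U$ in the last $n^\ell$ coordinates, and put $f:=|\Pi\tau|$. If $\dist(\cals(\theta),U)\le\mu/2$, then $f(\theta)\ge\sqrt3/2$. On the other hand $\E\tau\tau^\top=n^{-\ell}I$, so $\E f\le1/2$.

The differential of $\tau$ on $M$ is a sum of $\ell$ mutually orthogonal terms and preserves lengths. Hence $f$ is $1$-Lipschitz on $M$. The Ricci curvature of $M$ is $n-2$, which implies $\Pr\{f\ge\E f+t\}\le e^{-(n-2)t^2/2}$ for such functions \cite{LED}. With $t=(\sqrt3-1)/2$, each subspace accounts for probability at most $e^{-(n-2)/16}$. Together they must account for at least $1/2$.
\end{proof}

\begin{proposition}\label{pro3}
Consider \eqref{npre}, \eqref{multi}. Fix $0<\epsilon<1$, $0<\sqrt\alpha\le\mu/112$ and $0<\nu\le\mu\epsilon\sqrt\alpha/7$, and let $K=\lceil C_0p^2/\nu^4\rceil$. The following hold for settling to accuracy $\epsilon$, with a constant $C$ independent of $n$.
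\begin{enumerate}[(i)]
\item Every estimator of order $N\le\nu^4n^\ell/6144$ needs time at least $\frac p2\,e^{(n-2)/16}-K$.
\item An estimator of order $q+3$ settles in time at most $e^{Cq}$.
\item The overparameterized estimator, of order $2p+q+1$, settles in time at most $Cp^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The library size is non-increasing in $r$ and $\eta$, so (i) follows from {\bf P1} and Lemma \ref{lem3}. For (ii), note that $\cals$ is $1$-Lipschitz on $\Theta$, which has an $\eta$-net with at most $(1+2\sqrt\ell/\eta)^q$ points. The lines through their images form a library, and {\bf P2} applies with $r=1$. Claim (iii) is {\bf P2} with $r=p$.
\end{proof}

\begin{remark}
The excitation level does not deteriorate with $n$, and the disturbance may be as small as desired relative to it. For large $n$, claim (i) includes every estimator with $O(q)$ states. If $\ell\ge3$ it also includes those with $O(q^2)$ states, such as recursive Gauss--Newton schemes and the extended Kalman filter. In particular, the $p$-dimensional filters in \cite{ORT,LSD} cannot be replaced by filters of such sizes while keeping a polynomial settling time.
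\end{remark}

\section{Application to Adaptive Control}\label{sec6}

An adaptive controller does not have to identify $\theta$, so one might hope that it escapes the bound. Consider the regulation to zero of the scalar plant
$$
y_p(k+1)=\omega^\top(k)\cals(\theta)+u(k)+d(k),
$$
where $\omega(k)$ is a measured exogenous signal. The signal $y(k):=y_p(k+1)-u(k)$ satisfies \eqref{npre}. A \emph{controller of order $N$} is a system
$$
u(k)=\beta_k(z(k),\omega(k)),\qquad z(k+1)=F_k(z(k),\omega(k),y(k)),\qquad z(k)\in\rea^N,
$$
with a given $z(0)$ and with $\beta_k$, $F_k$ continuous in $\omega$. Feedback of $y_p$ is included by storing it in $z$. Since control does not call for PE, we drop the lower bound $\alpha I_p$ from \eqref{adm}, and call the data \emph{bounded} if the two remaining inequalities hold.

\begin{proposition}\label{pro4}
Let $56\nu\le\eta<1$, $K\ge C_0p^2/\nu^4$ and $T\ge1$.
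\begin{enumerate}[(i)]
\item Assume $T+K<p\,\call_0(1536(2N+1)/\nu^4,\eta)$. For every controller of order $N$ there are $\theta\in\Theta$ and bounded data such that
$$
|y_p(k)|\ge\eta/12,\qquad k=1,\dots,T.
$$
\item The overparameterized controller
$$
u(k)=-\omega^\top(k)\hat\cals(k),\qquad\hat\cals(k+1)=\hat\cals(k)+\tfrac1K\omega(k)y_p(k+1),\qquad\hat\cals(0)=0,
$$
ensures $\frac1T\sum_{k=1}^Ty_p^2(k)\le4\nu^2+6K/T$ for all $\theta\in\Theta$ and all bounded data.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), repeat the proof of Proposition \ref{pro1} with $\rho=\eta/4$, with $2N+1$ in place of $N$, and with $a(k)=0$ and $b(k)=\pm1$. The hypothesis forces $\call_0>1$, so the case $r\ge p$ does not occur. In Step 1 apply Lemma \ref{lem1} to the map
$$
v\mapsto\col\big(F_k(z^\star(k),v/3,\rho/3),\ F_k(z^\star(k),v/3,-\rho/3),\ \beta_k(z^\star(k),v/3)\big).
$$
The selected value fixes $u(k)$ and the two possible next states. Choose $b(k)$ so that $b(k)u(k)\ge0$, and let $z^\star(k+1)$ be the corresponding state. This choice does not depend on $\theta$, and it gives
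$$
|y_p(k+1)|=|u(k)+\rho b(k)/3|\ge\eta/12 .
$$
The vectors $h(k)=\col(0,\pm1)$ satisfy all of \eqref{frame} except its lower bound, which was used only for the lower bound on the excitation. Hence Steps 2--4 provide bounded data for every $\theta$ whose image is farther than $\eta$ from the subspaces. Such a $\theta$ exists, because there are fewer than $\call_0$ subspaces.

For (ii), put $\tilde\cals:=\hat\cals-\cals(\theta)$. Then $\omega^\top(k)\tilde\cals(k)=d(k)-y_p(k+1)$, and bounded data satisfy $|\omega(k)|^2\le K$. Therefore
$$
K\big(|\tilde\cals(k+1)|^2-|\tilde\cals(k)|^2\big)\le-y_p^2(k+1)+2y_p(k+1)d(k)\le-\tfrac12y_p^2(k+1)+2d^2(k).
$$
Summing, and using $|\tilde\cals(0)|\le1$, we get $\sum_{k=1}^Ty_p^2(k)\le2K+4\nu^2(T+K)$.
\end{proof}

\begin{remark}
For the mapping \eqref{multi} take $\eta=\mu/2$ and $K=\lceil C_0p^2/\nu^4\rceil$. By Lemma \ref{lem3}, every controller with $2N+1\le\nu^4n^\ell/6144$ can be kept at an error of at least $\mu/24$ for a time exponential in $n$. The overparameterized controller reaches a root mean square error of $3\nu$ in $O(p^2)$ steps.
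\end{remark}

\section{Conclusions}\label{sec7}

The worst-case speed of a robust estimator of a given order is governed by how well the range of $\cals$ is approximated by subspaces of comparable dimension. For multilinear models, overparameterization is exponentially faster than every design of substantially lower order. The following questions are not settled here.

\begin{enumerate}[{\bf Q1}]
\item The lower bound requires tolerance to some disturbance $\nu>0$, and loses a factor $\nu^4$ in the order. We do not know whether it holds for exact data, or for windows of length $O(p)$. The constants have not been optimized.
\item The bound concerns deterministic estimators that must work for every regressor satisfying \eqref{adm}. Knowledge of how the regressor is generated, for instance its stationarity or its shift structure, may allow smaller estimators.
\item If the data identify $\theta$ without exciting all $p$ directions, {\bf P1} still applies to this larger class of data, but {\bf P2} does not. The order needed for fast convergence in that case remains to be found.
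\end{enumerate}

\end{document}
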